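# SAVED LINEARIZATIONS AND THE EFFICIENCY OF THE PROJECTION METHOD WITH LEVEL CONTROL IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

The projection method with level control saves the last $m$ linearizations of the objective, yet its efficiency estimate $O(\varepsilon^{-2})$ depends neither on $m$ nor on the dimension $n$. We determine the worst-case exponent of $1/\varepsilon$ for all fixed $m,n\ge2$. The objective is convex and Lipschitz, the initial lower bound is exact, and the constraint is inactive. The relaxation and level parameters may change within fixed intervals $[\underline\lambda,\overline\lambda]\subset(0,2)$ and $[\underline\nu,\overline\nu]\subset(0,1]$.

For $n\ge3$ the exponent is $2$, however the parameters are chosen and the saved linearizations are selected. For $n=2$, if all saved linearizations are used, the worst case over problems and parameter sequences has exponent $0$, $2/3$ or $2$, according as $\overline\lambda\,\overline\nu/\underline\nu$ is less than, equal to or greater than $1$.

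**Keywords:** projection method, level control, limited memory, worst-case efficiency.

**Mathematics Subject Classification:** 65K05, 90C25, 90C60.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be convex with Lipschitz constant $L$, and let $D$ be convex and compact. This paper concerns the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in D. \tag{1}$$

Our notation is as follows:

- $f^*$, $z$ – the optimal value and a solution of (1),
- $R$ – a bound on $\|x_1-z\|$, where $x_1$ is the starting point,
- $\varepsilon>0$ – the tolerance, and $Q=RL/\varepsilon$,
- $g_k$ – the subgradient returned at the iterate $x_k$,
- $f_k=f(x_k)+\langle g_k,\cdot-x_k\rangle$ – the corresponding linearization,
- $P_C$ – the metric projection onto $C$.

Dylewski [4] analysed the iteration

$$x_{k+1}=P_D\big(x_k+\lambda_k(P_{S_k}x_k-x_k)\big),\qquad S_k=\{x: f_i(x)\le\alpha_k,\ i\in L_k\}. \tag{2}$$

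Here $L_k$ is selected from the last $m$ indices, and $\alpha_k=(1-\nu_k)\overline\alpha_k+\nu_k\underline\alpha_k$ lies between the best value found and a lower bound of $f^*$. Both $\lambda_k\in[\underline\lambda,\overline\lambda]$ and $\nu_k\in[\underline\nu,\overline\nu]$ may change with $k$. He obtained the estimate $O(Q^2)$ for the number of evaluations. The number $m$ does not appear in it, and the parameters affect only its constant.

We ask whether, in a fixed dimension, the saved linearizations and the changeable parameters affect the *order* of the efficiency.

**Remark 1.** The closest earlier results are the following.

a) Estimates of order $Q^2$ for a constant level parameter are due to Lemaréchal, Nemirovskii and Nesterov [6], Kiwiel [5] and Cegielski [1]. Rules for selecting $L_k$ are studied in [1, 2].

b) No method improves on the order $Q^2$ when $n$ is at least of order $Q^2$ [7]. This says nothing about a fixed dimension, where $O(n\log Q)$ evaluations suffice for cutting plane methods. For $m=1$ the order $Q^2$ is attained by the familiar zigzag in a narrow planar valley, but that example is resolved by saving two linearizations.

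c) The case $\alpha_k=f^*$ goes back to Polyak [8]. With $\lambda_k=1$ and the last $m$ linearizations, it is the limited-memory method of Devanathan and Boyd [3], who observed large gains from memory in experiments. Zhang and Sra [10] proved the estimate $O(1/\varepsilon)$ for it, and linear convergence under quadratic growth, when $f$ is piecewise smooth with at most $m$ pieces. Their constants depend on the curvature of the pieces.

For general convex objectives and fixed $m$, we know of no earlier estimate below $Q^2$ in the plane. Nor do we know of unconstrained examples attaining $Q^2$ for every $m$ in one fixed dimension.

We work under two assumptions, which separate the effect of memory from that of the lower bound updates and of $P_D$:

**(A1)** the initial lower bound is exact, $\underline\alpha_1=f^*$;

**(A2)** $D$ contains the ball with centre $z$ and radius $R$.

Section 2 states the scheme and a construction of test problems. In Section 3 we show that for $n\ge3$ no fixed $m$ and no choice of $\lambda_k,\nu_k,L_k$ improves on the order $Q^2$. Sections 4 and 5 treat the plane, with $m\ge2$ and all saved linearizations in use. There the worst case over problems and parameter sequences is governed by

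$$\Lambda=\overline\lambda\,\overline\nu/\underline\nu .$$

It is polylogarithmic in $Q$ for $\Lambda<1$, of order $Q^{2/3}$ up to logarithms for $\Lambda=1$, and of order $Q^2$ for $\Lambda>1$.

## 2. Projection method with saved linearizations

Fix $m\ge1$, $0<\underline\lambda\le\overline\lambda<2$ and $0<\underline\nu\le\overline\nu\le1$. Put

$$\kappa=\underline\nu\min\{1,\underline\lambda\},\qquad J_k=\{\max\{1,k-m+1\},\dots,k\}.$$

Adding a constant to $f$, we assume that $f^*=0$.

**Iterative Scheme 2.** For $k=1,2,\dots$ perform the following steps.

**Step 1.** (*Evaluation*) Obtain $f(x_k)$ and $g_k$. Put $\overline\alpha_k=\min_{i\le k}f(x_i)$, and stop if $\overline\alpha_k\le\varepsilon$.

**Step 2.** (*Level*) Pick $\nu_k\in[\underline\nu,\overline\nu]$ and put $\alpha_k=(1-\nu_k)\overline\alpha_k$.

**Step 3.** (*Selection*) Pick $L_k\subset J_k$ containing $k$, and define $S_k$ as in (2).

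**Step 4.** (*Projection*) Pick $\lambda_k\in[\underline\lambda,\overline\lambda]$. Put $p_k=P_{S_k}x_k$, $t_k=p_k-x_k$ and $x_{k+1}=x_k+\lambda_kt_k$.

We call the inequality $f_i\le\alpha_k$ *cut $i$*. We write $N$ for the number of completed iterations, so that $f(x_k)>\varepsilon$ for $k\le N$. The scheme commutes with isometries and with scalings of $x$ and $f$. Hence its worst case depends on $R,L,\varepsilon$ only through $Q$. Note that

$$0\le\alpha_k\le(1-\nu_k)f(x_i)\quad\text{for } i\le k. \tag{3}$$

The next facts are standard (cf. [1, 4, 5]).

**Lemma 3.** *For $k\le N$, the vector $-t_k$ is a nonnegative combination of those $g_i$, $i\in L_k$, for which $f_i(p_k)=\alpha_k$. Moreover,*

$$\|t_k\|\ge\underline\nu f(x_k)/\|g_k\|, \tag{4}$$

$$\|x_k-z\|^2-\|x_{k+1}-z\|^2\ge\lambda_k(2-\lambda_k)\langle z-x_k,t_k\rangle\ge\lambda_k(2-\lambda_k)\|t_k\|^2 . \tag{5}$$

*In particular, $N\le Q^2/\big(\underline\lambda(2-\overline\lambda)\underline\nu^2\big)$.*

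**Proof.** The first claim is the optimality condition for the projection. Inequality (4) follows from $f_k(p_k)\le\alpha_k$ and (3). Since $z\in S_k$, we have $\langle z-x_k,t_k\rangle\ge\|t_k\|^2$, and expanding $\|x_{k+1}-z\|^2$ gives (5). Summing (5) and using (4) bounds $N$. ■

**Remark 4.** By (5) and (A2), the iterates stay in $D$. Under (A1) every $S_k$ contains $z$, so the tests for a too low level in [4, Steps 6.2 and 8.2] never succeed. Thus, for $\overline\nu<1$, Iterative Scheme 2 is the scheme of [4] under (A1) and (A2).

All our examples have a common form. For $T>0$ define the convex nondecreasing function

$$E_T(s)=\begin{cases}\max\{0,1+s\},& s\le0,\\ e^s,&0\le s\le T,\\ e^T(1+s-T),& s\ge T.\end{cases}$$

Let $\varphi$ be a maximum of finitely many affine *pieces*, with gradients of norm at most $G$, and suppose that $\varphi(z)\le-1$. Put $f=E_T\circ\varphi$ and $\varepsilon=1$. At $x_i$ the oracle takes the gradient $h_i$ of the first maximal piece and multiplies it by the right derivative of $E_T$ at $\varphi(x_i)$.

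**Lemma 5.** *The function $f$ is convex with Lipschitz constant $e^TG$, and $f^*=f(z)=0$. If $0<\varphi(x_i)\le T$, then $f(x_i)>\varepsilon$, and in iteration $k\ge i$ cut $i$ reads*

$$\langle h_i,x-x_i\rangle\le-\theta_{ik},\qquad \theta_{ik}=1-\alpha_k/f(x_i)\in[\nu_k,1]. \tag{6}$$

**Proof.** The first sentence is immediate. For the second, use $f(x_i)=e^{\varphi(x_i)}$, $g_i=f(x_i)h_i$ and (3). ■

## 3. Efficiency in dimension three and higher

The example below is a narrow channel with a gently sloping floor and steep walls. A cut taken on the floor throws the iterate high onto a wall. The return takes more than $m$ steps, so the floor cut is discarded before the opposite one is found.

**Theorem 6.** *Let $n\ge3$, $m\ge1$ and $Q\ge e^{3000m/\kappa^2}$. There is a problem, with a fixed starting point and oracle, on which every run of Iterative Scheme 2 satisfies*

$$N\ge e^{-6000m/\kappa^2}Q^2 .$$

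*The admissible $\lambda_k,\nu_k,L_k$ may be chosen with full knowledge of $f$.*

**Proof.** It suffices to take $n=3$, since dummy variables can be added. Put

$$B=62/\kappa,\qquad A=30mB/\kappa=1860m/\kappa^2,\qquad w=2Ae^A/Q\le1 .$$

Write points as $x=(\xi,w\eta,w\zeta)$, and let

$$\varphi(x)=\max\{\xi+|\eta+\zeta|,\ A|\eta|-4,\ B|\zeta|-4\}.$$

The two pieces $\xi\pm(\eta+\zeta)$ form the *floor*, and the other four are *walls*. Take $x_1=(1,0,0)$, $z=(-1,0,0)$, $R=2$, $T=A$ and $G=A/w$. Then $Re^TG=Q$.

We show by induction that, as long as $\xi$ stays positive,

$$|\eta_j|\le1,\qquad|\zeta_j|\le4m,\qquad0\le\xi_j-\xi_{j+1}\le4w^2. \tag{7}$$

These bounds give $0<\varphi(x_j)\le A$, so (6) applies. We use two observations.

(i) If a floor piece is maximal at $x_j$, then $B(|\eta_j|+|\zeta_j|)\le10+2(|\eta_j|+|\zeta_j|)$. Hence $|\eta_j|+|\zeta_j|\le\kappa/6$.

(ii) If the wall $A\eta-4$ is returned at $x_i$, then $\eta_i>4/A$. Its cut is $\eta\le\eta_i-\theta_{ij}/A$, whose right side exceeds $3/A$. The other walls behave in the same way. In particular, wall cuts taken where $\eta,\zeta<0$ hold throughout $W=\{\eta\ge0,\ \zeta\ge0\}$.

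Suppose that at some index $k$ we have $\eta_k,\zeta_k\le0$, the piece $\xi-\eta-\zeta$ is returned, and all other cuts in $J_k$ are wall cuts taken where $\eta,\zeta<0$. Call the latter cuts *old*. Up to the symmetry $(\eta,\zeta)\mapsto(-\eta,-\zeta)$, this situation holds for $k=1$. We follow the run until it recurs.

*The jump.* The projection onto cut $k$ increases both $\eta$ and $\zeta$ by $\theta_{kk}/(2+w^2)\ge\underline\nu/3$. It decreases $\xi$ by $w^2$ times that amount. By (i) the projected point lies in $W$, so by (ii) it equals $p_k$. After relaxation,

$$\eta_{k+1},\zeta_{k+1}\in[\kappa/6,1],\qquad0\le\xi_k-\xi_{k+1}\le w^2 .$$

*While cut $k$ is saved.* We claim that for $k<j\le k+m$ the sequence $\eta_j$ decreases and

$$\eta_j\ge\kappa/6-2(j-k-1)/A,\qquad0<\zeta_j\le1+4(j-k-1). \tag{8}$$

These bounds imply

$$A\eta_j-4\ge5mB-2m-4>\max\{4mB-4,\ 2+4m\},$$

so the wall $A\eta-4$ is returned at $x_j$.

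Assume (8) up to some $j<k+m$, and write a displacement from $x_j$ as $(t^\xi,wt^\eta,wt^\zeta)$. Since $\eta$ has been decreasing, the selected cuts with indices above $k$ reduce to $t^\eta\le-b$, where $0<b\le1/A$. Cut $k$, if selected, reads $t^\xi-t^\eta-t^\zeta\le-v$, where

$$v=\theta_{kj}+(\xi_j-\xi_k)-(\eta_j-\eta_k)-(\zeta_j-\zeta_k)\le1 .$$

For the projection onto these one or two half-spaces, the optimality conditions give

$$t^\eta=-b,\qquad t^\zeta\ge0,\qquad t^\xi=-w^2t^\zeta .$$

If $t^\zeta>0$, then cut $k$ is active and $(1+w^2)t^\zeta=v+b\le2$. The projected point lies in $W$, so it satisfies the old cuts and equals $p_j$. Since $\lambda_j<2$, we obtain (8) for $j+1$, together with (7).

*The return.* Let $j\ge k+m$, and suppose that only walls have been returned since index $k$. Then $S_j$ is given by upper bounds on $\eta$ and $\zeta$. The step therefore leaves $\xi$ unchanged and increases neither $\eta$ nor $\zeta$.

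The coordinate $\eta$ has not increased since index $k+1$, so each bound on it is violated by at most $1/A$. By (ii), it moves only when $\eta_j>3/A$, and then by at most $2/A$. Hence it stays positive. The same argument applies to $\zeta$, because all saved bounds on $\zeta$ were created after index $k+m$.

At the next index where a floor piece is returned, if there is one, we are in the initial situation with the signs reversed. This proves (7). Consequently,

$$N\ge\frac1{4w^2}=\frac{Q^2}{16A^2e^{2A}}\ge e^{-3A}Q^2,$$

and $3A\le6000m/\kappa^2$. ■

**Remark 7.** Theorem 6 covers every rule for selecting $L_k\subset J_k$ with $k\in L_k$, including obtuse cone and residual selection [1, 2]. It also gives $N\ge Q^{2-o(1)}$ when $m$ grows with the accuracy as $o(\log Q)$.

## 4. Lower estimates in the plane

From now on $n=2$, $m\ge2$ and $L_k=J_k$. Let $N_2(Q)$ be the supremum of $N$ over all problems, oracles and admissible sequences $(\lambda_k),(\nu_k)$. The letters $c,C$ denote positive constants that depend only on $m,\underline\lambda,\overline\lambda,\underline\nu,\overline\nu$. Their values may change from line to line.

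In both examples below we take $\lambda_k=\overline\lambda$. We take $\nu_k=\overline\nu$ when a floor piece is returned and $\nu_k=\underline\nu$ when a wall is returned.

**Lemma 8.** *If $\Lambda>1$, then $N_2(Q)\ge cQ^2$ for all large $Q$.*

**Proof.** Write $x=(\xi,w\eta)$, and let

$$\varphi(x)=\max\{\xi+|\eta|,\ A|\eta|-4\},$$

with floor $\xi\pm\eta$. Take $x_1=(1,0)$ and $z=(-1,0)$. Here $A$ is a large constant and $w$ is small, so that in particular

$$2m/A+5/(A-1)+2w^2\le\overline\lambda\overline\nu-\underline\nu . \tag{9}$$

We follow the proof of Theorem 6. Suppose that $\eta_k\le0$, the piece $\xi-\eta$ is returned, and the other saved cuts are wall cuts taken where $\eta<0$. These old cuts hold on $\{\eta\ge0\}$, and $|\eta_k|\le5/(A-1)$.

The projection onto cut $k$ increases $\eta$ by $\theta_{kk}/(1+w^2)\ge\overline\nu/2$. For large $A$ it thus lands in $\{\eta\ge0\}$ and equals $p_k$. Hence

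$$\underline\nu/4\le\eta_{k+1}\le2,\qquad0\le\xi_k-\xi_{k+1}\le2w^2,\qquad\langle h_k,x_{k+1}-x_k\rangle\le-\overline\lambda\overline\nu .$$

We claim that each step $j$ with $k<j<k+m$ keeps $\xi$ fixed and lowers $\eta$ by at most $2/A$. Suppose this holds before step $j$. For large $A$, the wall $A\eta-4$ is then returned at $x_j$. Since $\varphi\ge\xi$ and $\xi$ is nonincreasing, $\overline\alpha_j\ge e^{\xi_k-2w^2}$. Therefore

$$\theta_{kj}=1-(1-\underline\nu)\overline\alpha_j/f(x_k)\le\underline\nu+2w^2+5/(A-1).$$

The projection $p$ of $x_j$ onto the new wall cuts lowers $\eta$ by at most $1/A$. By (9),

$$\langle h_k,p-x_k\rangle\le-\overline\lambda\overline\nu+2m/A\le-\theta_{kj}.$$

So $p$ satisfies cut $k$ as well as the old cuts, and $p=p_j$. This proves the claim.

The return to the floor is as in Theorem 6. With $T=2A$, $G=A/w$ and $R=2$, we get $Q=2Ae^{2A}/w$ and $N\ge1/(2w^2)$. ■

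For $\Lambda=1$ the jump can be made to end exactly on the boundary of the floor cut. The next $m-1$ steps then slide along that boundary, and the exponent $2/3$ results from balancing the two kinds of progress.

**Lemma 9.** *If $\Lambda=1$, then $N_2(Q)\ge cQ^{2/3}$ for all large $Q$.*

**Proof.** Write $\lambda=\overline\lambda$, so that $\lambda\le1$ and $\lambda\overline\nu=\underline\nu$. For $\psi\ge0$ put $\theta(\psi)=1-(1-\underline\nu)e^{-\psi}\in[\underline\nu,1]$. Choose $\psi_1>\dots>\psi_m$ with

$$\psi_{m-1}=\lambda\underline\nu/2,\qquad\psi_{i+1}=\psi_i-\lambda\theta(\psi_i)\quad(1\le i<m).$$

The terms before $\psi_{m-1}$ exist by the intermediate value theorem. We have $\psi_1\le m$ and $\psi_m\le-\lambda\underline\nu/2$.

For large $A$ put $s=1/(A+A^3)$ and $y=(\underline\nu A^2-\psi_1+\psi_m)s/2$. In coordinates $x=(\xi,\eta)$ define

$$x_1=(1,-y),\qquad x_2=x_1+\underline\nu s(-A,A^2),\qquad x_{i+2}=x_{i+1}-\lambda\theta(\psi_i)s(A,1)\quad(1\le i<m). \tag{10}$$

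Then $\eta_2>\dots>\eta_{m+1}=y$. Let

$$\varphi(x)=\xi+\max\{A|\eta|,\ A^3|\eta|-b\},$$

where $b$ is chosen so that the wall $\xi+A^3\eta-b$ equals $1+Ay+\psi_1$ at $x_2$. By (10), this wall equals $1+Ay+\psi_i$ at $x_{i+1}$ for $1\le i\le m$. At these points the floor $\xi+A|\eta|$ equals $1+Ay+O(A^{-2})$.

Thus, for large $A$, the wall is returned at $x_2,\dots,x_m$ and the floor at $x_{m+1}$. Since $\varphi-\xi$ depends only on $|\eta|$, the floor is also returned at $x_1$, and $b>0$. Moreover,

$$\varphi(x_{m+1})<\varphi(x_1)<\varphi(x_i)\quad(2\le i\le m).$$

Continue (10) with period $m$, each time reflecting $\eta$ and translating $\xi$. Take $T=m+2$, which bounds $\varphi$ along this sequence. We verify that the scheme generates the sequence as long as $\xi>0$.

Let a period begin at $x_k$, with $\eta_k=-y$ by symmetry. The best value during the period is $f(x_k)$. The saved cuts of the preceding period have normal $(1,-A^3)$ and were taken where $\eta\le-y$. Since $A^3y\ge1$ for large $A$, they hold at all points with $\xi\le\xi_k$ and $\eta\ge0$. All projected points below are of this kind, so these cuts can be ignored.

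Cut $k$ has normal $(1,-A)$, and $\theta_{kk}=\overline\nu$. Hence $t_k=\overline\nu s(-A,A^2)$, as (10) requires.

Now let $j=k+i$ with $1\le i<m$. Since $\theta_{kj}=\underline\nu$, the point $x_j$ lies on the boundary of cut $k$. Cut $j$ implies the parallel cuts $k+1,\dots,j-1$, because $\psi-\theta(\psi)$ is increasing. The displacement $-\theta(\psi_i)s(A,1)$ makes both cuts $k$ and $j$ active, and $(A,1)$ lies in the cone of their normals $(1,-A)$ and $(1,A^3)$. This displacement is therefore $t_j$, again as (10) requires.

Each step lowers $\xi$ by at most $As\le A^{-2}$, so $N\ge A^2$. With $z=(-1,0)$, $R=3$ and $G=2A^3$, we have $Q=6e^{m+2}A^3$. ■

## 5. Efficiency in the plane

For the upper estimates assume that $\Lambda\le1$, which implies $\overline\lambda\le\Lambda\le1$. Normalize so that $z=0$, $R=L=1$ and $\varepsilon=1/Q\le1/2$. Put $\ell=\log_2Q$. For $k\le N$ we have $\varepsilon<f(x_k)\le\langle g_k,x_k\rangle$. Together with (4) and (5), this gives

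$$f(x_k),\ \|g_k\|,\ \|x_k\|\in(\varepsilon,1],\qquad\|t_k\|\in[\underline\nu\varepsilon,1].$$

Two positive numbers are called *similar* if they lie in the same interval $(2^i,2^{i+1}]$, $i\in\mathbb Z$.

We first show that the subgradients must often turn through a large angle. The first part of the proof adapts the product argument known from Newton's method in one variable [9].

**Lemma 10.** *Let $I\subset\{1,\dots,N\}$ be an interval. If all $g_k$, $k\in I$, lie in a closed sector of angle $2\pi/3$, then $|I|\le C\ell^4$.*

**Proof.** Discard the first $m$ indices of $I$. By Lemma 3, the remaining vectors $-t_k$ also lie in the sector.

Suppose first that the angle is only $\pi/3$. For $k,k+1\in I$, convexity and (4) give

$$f(x_k)\ge f(x_{k+1})+\lambda_k\langle g_{k+1},-t_k\rangle\ge f(x_{k+1})+\frac\kappa2\,\frac{\|g_{k+1}\|}{\|g_k\|}f(x_k).$$

With $q=f(x_{k+1})/f(x_k)$, this says that $\|g_{k+1}\|/\|g_k\|\le2(1-q)/\kappa$. Since $q^{4/\kappa}(1-q)\le\kappa/4$, the product $f(x_k)^{4/\kappa}\|g_k\|$ is at least halved in each step. Hence $|I|\le C\ell$ in this case.

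In the general case, let $b$ be the unit bisector of the sector and put $u_k=g_k/\|g_k\|$. Assign each $u_k$ to a half of the sector containing it. Call $k$ a *change* if $k-1,k\in I$ are assigned to different halves. At a change, $b$ is a nonnegative combination of $u_{k-1}$ and $u_k$, with coefficients of sum at most $2$.

Put $\tau_k=\|t_{k-1}\|+\|t_k\|$. Sort the changes into at most $C\ell^3$ classes by similarity of $f(x_{k-1})$, of $f(x_k)$ and of $\tau_k$. If $j<k$ are in one class, then convexity and (4) yield

$$\langle u_k,x_j-x_k\rangle\le\frac{f(x_j)-f(x_k)}{\|g_k\|}\le C\tau_k,\qquad\langle u_{k-1},x_{j-1}-x_{k-1}\rangle\le C\tau_k .$$

The vectors $x_j-x_k$ and $x_{j-1}-x_{k-1}$ differ by at most $\tau_j+\tau_k\le3\tau_k$ in norm. Therefore

$$C\tau_k\ge\langle b,x_j-x_k\rangle\ge\frac{\underline\lambda}2\sum_{j\le i<k}\|t_i\|\ge\frac{\underline\lambda}4\sum_{j<i<k}\tau_i .$$

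So each class has at most $C$ members. The changes divide $I$ into at most $C\ell^3$ intervals, and the first case applies to each of them. ■

Let $e_k=\alpha_k-f_k(p_k)\ge0$ be the slack of the newest cut. The next lemma is where $\Lambda$ enters.

**Lemma 11.** a) *For $k<N$,*

$$f_k(x_{k+1})-\alpha_{k+1}\ge\underline\nu(1-\Lambda)f(x_k)-e_k .$$

b) *For $k\le N$ there are $i\in J_k$ and $x'\in[x_i,p_k]$ such that*

$$f_i(x')=f_i(x_k),\qquad f_k(x')\le f(x_k)-\kappa e_k .$$

**Proof.** a) We have $f_k(x_{k+1})=(1-\lambda_k)f(x_k)+\lambda_k(\alpha_k-e_k)$. Also $\alpha_k\ge(1-\overline\nu)\overline\alpha_k$ and $\alpha_{k+1}\le(1-\underline\nu)\overline\alpha_k$. Hence

$$f_k(x_{k+1})-\alpha_{k+1}\ge(1-\lambda_k)\big(f(x_k)-\overline\alpha_k\big)+(\underline\nu-\lambda_k\overline\nu)\overline\alpha_k-e_k .$$

Both $1-\lambda_k$ and $\underline\nu-\lambda_k\overline\nu$ are at least $\underline\nu(1-\Lambda)$.

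b) Take the scalar product of $-t_k\ne0$ with its representation from Lemma 3. This shows that $f_i(x_k)>f_i(p_k)=\alpha_k$ for some $i\in J_k$. If $i=k$, then $e_k=0$ and we take $x'=x_k$.

Otherwise, $x_k$ is a convex combination of $x_i,p_i,\dots,p_{k-1}$ in which $x_i$ has weight at most $1-\underline\lambda$. Each of $p_i,\dots,p_{k-1}$ satisfied cut $i$ in its iteration, so (3) gives $f_i(x_k)\le(1-\kappa)f(x_i)$. Put

$$\vartheta=\frac{f(x_i)-f_i(x_k)}{f(x_i)-\alpha_k}\in[\kappa,1],\qquad x'=(1-\vartheta)x_i+\vartheta p_k .$$

Then $f_i(x')=f_i(x_k)\le f(x_k)$. The affine function $f_k-f_i$ is nonpositive at $x_i$ and equals $-e_k$ at $p_k$. It is therefore at most $-\kappa e_k$ at $x'$. ■

Divide $\{1,\dots,N\}$ into consecutive *blocks* of $K=\lceil C_1\ell^4\rceil$ indices, leaving a remainder shorter than $K$. The constant $C_1$ is fixed below. For a block $I$, let $a_I$ be an iterate of least value among $x_k$, $k\in I$.

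Sort the blocks into at most $C\ell^2$ *groups*. Within a group, the values $f(a_I)$ are similar, the norms $\|a_I\|$ are similar, and the points $a_I$ lie in the same one of $32$ equal sectors at the origin.

Let $I=\{k_0,\dots,k_0+K-1\}$ be a block that is not the first in its group. Let $a$ be the point $a_{I'}$ of the first block $I'$ of that group. Put

$$\rho=1-\frac{\|x_{k_0}\|^2}{\|a\|^2},\qquad\Delta=\frac{\|x_{k_0}\|^2-\|x_{k_0+K}\|^2}{\|a\|^2}.$$

Thus $\rho$ measures the progress since $a$, and $\Delta$ the progress during $I$. By (4) and (5), $c\varepsilon^2\le\rho\le1$.

**Lemma 12.** *If $C_1$ is large enough, then*

$$K\Delta\ge c\rho\quad\text{for }\Lambda<1,\qquad K\Delta\ge c\min\{\rho,(\varepsilon\rho)^{2/3}\}\quad\text{for }\Lambda=1 .$$

**Proof.** Assume that $K\Delta\le c_0\rho$, where $c_0$ is a small constant. We must prove $K\Delta\ge c(\varepsilon\rho)^{2/3}$ if $\Lambda=1$, and reach a contradiction if $\Lambda<1$. The constants $C,C_2,C_3$ below depend on neither $c_0$ nor $C_1$.

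Rotate the plane and divide both $x$ and $f$ by $\|a\|$, so that $a=(1,0)$. This preserves $\rho$, $\Delta$, the bounds $\|g_k\|\le1$ and $f(x_k)>\varepsilon$, and the conclusion of Lemma 10. Write $x=(\xi,\eta)$.

*Part 1: the coordinate $\xi$ hardly changes.* Let $X$ be the convex hull of the points $x_k,p_k$, $k\in I$. Its diameter is at most $\tau=\sum_{k\in I}\|t_k\|$. By (5) and the Schwarz inequality,

$$\sum_{k\in I}|\langle x_k,t_k\rangle|\le C\Delta,\qquad\tau^2\le CK\Delta\le Cc_0\rho . \tag{11}$$

The point $a_I\in X$ has norm at least $1/2$ and polar angle at most $\pi/16$ in absolute value. For small $c_0$, all points of $X$ therefore have $\xi\ge1/3$ and polar angle in $[-\pi/6,\pi/6]$.

Let $d=\min_X(1-\xi)$, and let $\omega$ be the oscillation of $\xi$ on $X$. On $X$ we have

$$2(1-\xi)=\|a-x\|^2+1-\|x\|^2\ge\|a-x\|^2+\rho .$$

Hence $d\ge\rho/2$, and $\|a-x_k\|\le\sqrt{2d}+\tau$ for $k\in I$. By (11),

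$$\omega\le\sum_{k\in I}|\langle a,t_k\rangle|\le C\Delta+(\sqrt{2d}+\tau)\tau\le C\sqrt{c_0}\,d .$$

Put $\delta=3\omega/d$. Then $\delta\le6\omega/\rho$, and $\delta\le C\sqrt{c_0}$ is as small as we wish. In particular, we assume that $\delta\le\underline\nu/4$.

*Part 2: the cuts are almost functions of $\eta$.* Let $i\in I$ and $g_i=(\gamma_i,\beta_i)$. We have $f_i(0)\le0$ and $f_i(a)\le f(a)\le2f(x_i)$. The point $(\xi_i,0)$ lies between $0$ and $a$, at distance at least $d/3$ from each, and $f_i(\xi_i,0)=f(x_i)-\beta_i\eta_i$. Comparing these three values of $f_i$, we obtain

$$-\beta_i\eta_i\le f(x_i),\qquad|\gamma_i|\,\omega\le\delta\big(f(x_i)+|\beta_i\eta_i|\big).$$

Since $f_i(x_i)-f_i(p_i)\ge\underline\nu f(x_i)$, the second inequality forces $\beta_i\ne0$. Define

$$\sigma_i=\operatorname{sign}\beta_i,\qquad F_i=f_i/|\beta_i|,\qquad v_i=F_i(x_i)\ge\varepsilon,\qquad Y_i=v_i+|\eta_i| .$$

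The two inequalities now give

$$-\sigma_i\eta_i\le v_i, \tag{12}$$

$$|F_i(x)-F_i(x')-\sigma_i(\eta-\eta')|\le\delta Y_i\quad\text{for } x,x'\in X. \tag{13}$$

Let $s_i$ be the second coordinate of $-t_i$. Applying (13) to $x_i$ and $p_i$, we get

$$\sigma_is_i\ge\underline\nu v_i-\delta Y_i . \tag{14}$$

Call $k$ a *switch* if $J_k\cup\{k+1\}\subset I$ and $\sigma_{k+1}=-\sigma_k$. Since $\langle g_i,x_i\rangle>0$, the subgradients with a common sign $\sigma_i$ lie in a sector of angle $2\pi/3$. By Lemma 10, for large $C_1$ there is a switch in the second half of $I$.

By (14), $v_i\le C\tau+|\eta_i|/3$. Together with (12), this gives $-\sigma_i\eta_i\le C\tau$. Both signs $\sigma_i$ occur and $X$ has diameter at most $\tau$, so

$$\varepsilon\le Y_i\le C\tau\quad\text{for all } i\in I. \tag{15}$$

*Part 3: an inequality at a switch.* For $J_k\subset I$ put $Z_k=\max_{i\in J_k}Y_i$. Take $i$ and $x'$ from Lemma 11 b). Inequality (13) for $F_i$ gives $|\eta'-\eta_k|\le\delta Y_i$. Inequality (13) for $F_k$ then gives

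$$\kappa e_k/|\beta_k|\le F_k(x_k)-F_k(x')\le2\delta Z_k .$$

Since $0\le F_k(x_k)-F_k(p_k)\le v_k+e_k/|\beta_k|$, it follows from (13) that

$$|s_k|\le v_k+C\delta Z_k . \tag{16}$$

Suppose also that $k+1\in I$. As $m\ge2$, we have $f_k(p_{k+1})\le\alpha_{k+1}$. Lemma 11 a) and (13), applied to $F_k$ at $x_{k+1}$ and $p_{k+1}$, yield

$$\sigma_ks_{k+1}\ge\underline\nu(1-\Lambda)v_k-C\delta Z_k . \tag{17}$$

If $k$ is a switch, we add (14) for $i=k+1$ to (17) and obtain

$$(1-\Lambda)v_k+v_{k+1}\le C\delta(Z_k+Y_{k+1}). \tag{18}$$

*Part 4: the case $\Lambda=1$.* We have $\xi_k\langle a,t_k\rangle=\langle x_k,t_k\rangle+\eta_ks_k$. By (11) and (15), this gives the sharper bound $\omega\le C\Delta+C\tau^2\le CK\Delta$. At a switch, (18) and (15) now imply

$$\varepsilon\le v_{k+1}\le C\delta\tau\le C\omega\tau/\rho\le C(K\Delta)^{3/2}/\rho ,$$

as required.

*Part 5: the case $\Lambda<1$.* Let $J_k\cup\{k+1\}\subset I$. Combine (17) with (16) for $k+1$, using $Z_{k+1}\le Z_k+Y_{k+1}$. This gives $v_k\le C(Y_{k+1}+\delta Z_k)$. Since $|\eta_k|\le|\eta_{k+1}|+|s_k|$, inequality (16) yields

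$$Y_k\le C_2(Y_{k+1}+\delta Z_k) \tag{19}$$

for some $C_2\ge1$.

If $k$ is a switch, then (12) for $k$ and $k+1$ gives $|\eta_{k+1}|\le v_k+v_{k+1}+|s_k|$. By (16) and (18), $Y_{k+1}\le C\delta(Z_k+Y_{k+1})$. For small $\delta$, this and (19) show that

$$Y_k\le C_3\delta Z_k\quad\text{at every switch}. \tag{20}$$

Put $r=2C_2$, and take $c_0$ so small that $\max\{C_2,C_3\}\,\delta r^m\le1/2$. Call $k\in I$ *regular* if $k\ge k_0+m$ and $r^kY_k\ge r^iY_i$ for all $k_0\le i\le k$.

A regular index satisfies $Z_k\le r^mY_k$. By (20) it is not a switch. If $k+1\in I$, then (19) gives $Y_k\le rY_{k+1}$, so $k+1$ is regular too.

By (15), $\varepsilon\le Y_i\le C$ on $I$. For a suitable $C$, a maximizer of $r^kY_k$ over the first $m+\lceil C\ell\rceil$ indices of $I$ is therefore regular. Hence, for large $C_1$, the second half of $I$ contains no switch. This contradicts Part 2. ■

**Theorem 13.** *Consider Iterative Scheme 2 with $n=2$, $m\ge2$ and $L_k=J_k$. For all large $Q$, the worst case over problems, oracles and admissible parameter sequences satisfies*

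$$\begin{aligned}
N_2(Q)&\le C\log^{11}Q&&\text{if }\ \overline\lambda\,\overline\nu<\underline\nu,\\
cQ^{2/3}\le N_2(Q)&\le CQ^{2/3}\log^{10}Q&&\text{if }\ \overline\lambda\,\overline\nu=\underline\nu,\\
cQ^2\le N_2(Q)&\le CQ^2&&\text{if }\ \overline\lambda\,\overline\nu>\underline\nu,
\end{aligned}$$

*where $c,C>0$ depend only on $m,\underline\lambda,\overline\lambda,\underline\nu,\overline\nu$.*

**Proof.** The lower estimates are Lemmas 8 and 9, and the last upper estimate is in Lemma 3.

Let $\Lambda\le1$ and fix a group. From one of its blocks to the next, $\rho$ increases by at least $\Delta$, and it stays in $[c\varepsilon^2,1]$. Hence at most $CK\ell$ blocks of the group satisfy $K\Delta\ge c\rho$.

Among the blocks with $K\Delta\ge c(\varepsilon\rho)^{2/3}$, at most $1+CK2^{-i/3}Q^{2/3}$ have $\rho\in(2^{-i-1},2^{-i}]$. Summing over $i$, there are at most $C(\ell+KQ^{2/3})$ such blocks.

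There are at most $C\ell^2$ groups, and each block has $K\le C\ell^4$ indices. Lemma 12 therefore gives $N\le CK^2\ell^3$ for $\Lambda<1$, and $N\le CK^2\ell^2(\ell+Q^{2/3})$ for $\Lambda=1$. ■

**Corollary 14.** *In Iterative Scheme 2, fix $m\ge2$ and let $L_k=J_k$, $\lambda_k=\lambda$ and $\nu_k=\nu$ for all $k$. Let $N_n(Q)$ be the worst-case value of $N$ in dimension $n\ge2$. Then*

$$\lim_{Q\to\infty}\frac{\log N_n(Q)}{\log Q}=\begin{cases}0,&n=2,\ \lambda<1,\\ 2/3,&n=2,\ \lambda=1,\\ 2,&n=2,\ \lambda>1,\\ 2,&n\ge3.\end{cases}$$

**Proof.** Here $\Lambda=\lambda$. Apply Theorems 6 and 13. ■

**Remark 15.**

a) For $\lambda=\nu=1$, Corollary 14 gives the exact exponents of the limited-memory method of [3, 10] on unconstrained Lipschitz convex problems. They are $2/3$ in the plane and $2$ in every higher dimension.

b) The estimate in [4] is smallest for $\lambda_k=1$ and depends continuously on $\underline\nu$ and $\overline\nu$. The true planar worst case behaves differently. With $\lambda_k=1$, any nondegenerate interval $[\underline\nu,\overline\nu]$ admits level parameters that raise the exponent from $2/3$ to $2$. The choice $\overline\lambda<\underline\nu/\overline\nu$ gives a polylogarithmic estimate for all admissible level parameters.

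c) The constants and the powers of the logarithm have not been optimized. The planar upper estimates are not claimed without (A1) and (A2). The lower estimates concern discarding linearizations by age, as in [4, Step 5], and do not address methods that aggregate them or retain them according to their multipliers.
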